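\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prog}[thm]{Program}

\title{A Direct Approach to the Prefix Bounds for Falling Rule Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A falling rule list is an ordered sequence of {\bf if-then} rules along which the estimated probability of a positive outcome never rises. Chen and Rudin prune the search for such a list with a prefix bound, a lower bound on the objective of every list with given opening rules. They also prove a bound for ``softly'' falling rule lists. Both proofs merge the later rules into one hypothetical rule and then optimize over that rule. We prove both bounds at full strength without either step, by summing a single inequality over the clauses that follow the prefix.
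\end{abstract}

\section{INTRODUCTION}

When only a few cases can be attended to, it helps to have a model that names the most urgent ones first. A maintenance crew, for instance, needs to know which machines to inspect today and which can wait. The falling rule lists of \citet{Wang} are designed for decisions of this kind.

\begin{table}[h]
\centering
\caption{Falling Rule List for an Invented Dataset of 100 Machines}\label{table:toy}
\begin{tabular}{llllrr}
 & antecedent & & prob. & $+$ & $-$ \\\hline
IF      & vibration=high   & THEN failure prob.\ is & 0.80 & 12 & 3 \\
ELSE IF & temperature=high & THEN failure prob.\ is & 0.40 & 8  & 12 \\
ELSE IF & service=overdue  & THEN failure prob.\ is & 0.30 & 6  & 14 \\
ELSE    &                  & failure prob.\ is      & 0.09 & 4  & 41
\end{tabular}
\end{table}

Table \ref{table:toy} illustrates our whole argument. Fix its first two rules, which leave $10$ positive examples uncaptured. Let a false negative cost $3$ and a false positive cost $1$. However the list is continued, each later clause has positive proportion at most $0.40$, so it holds at least $1.5$ negatives for each of its positives. The clause therefore pays $3$ per positive if it predicts negative, and at least $1.5$ per positive if it predicts positive. The later clauses together pay at least $15$, no matter how many of them there are.

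In this paper we show that this count proves the main theorem of \citet{Chen}, the prefix bound (their Theorem 4.6). Taking the largest later proportion into account, it also proves their bound for softly falling rule lists (their Theorem 5.2).

Bounds on prefixes are a standard tool for optimizing decision lists \citep{Rivest}. \citet{Angelino} develop them for unconstrained rule lists, and the charge for one further rule that appears below is their one-step lookahead. The fact that a suitably thresholded clause pays the smaller of its two possible losses is the usual cost-sensitive decision rule \citep[see][]{Elkan}. More recently, \citet{Babbar} extended the falling constraint to trees, where they use a ceiling on positive proportions to discard infeasible splits.

The only earlier proofs of the two bounds that we know of are those of \citet{Chen}. For the first bound, a merging lemma reduces the problem to lists with at most one hypothetical rule after the prefix, and the objective is then bounded as a function of two parameters of that rule. The second bound needs a second merging lemma and a six-step analysis of three families of such lists. Two of our ingredients come from their paper. They sum a ceiling on proportions over the later clauses to characterize feasibility (their Proposition 4.2), and they single out the largest later proportion to control the penalty in their second merging lemma. Our contribution is to apply the ceiling to the \emph{loss} of each clause before summing. The resulting estimate is linear in the number of positives, so there is nothing to merge and no rule to optimize over.

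\section{PROBLEM FORMULATION}

We work in the setting of \citet{Chen}, with lighter notation. Fix training data $D$ consisting of $n$ examples, each labeled positive or negative, a weight $w>0$ for the positive class, and a cost $C\geq 0$ per rule. Put $\tau=1/(1+w)$.

\begin{defn}
An {\it antecedent} is a Boolean function of the input. A {\it rule list} $d$ consists of {\it clauses} $0,1,\dots,|d|$, each carrying a probability estimate. The first $|d|$ clauses are {\it rules}, each with an antecedent, and the last is the else clause. An example is {\it captured} by the first rule whose antecedent it satisfies, or by the else clause if there is no such rule. The list is {\it falling} if its estimates are nonincreasing. A {\it prefix} $e$ is a sequence of $|e|$ rules with no else clause.
\end{defn}

\begin{defn}
Let $p_j$ and $q_j$ be the numbers of positive and of negative examples captured by clause $j$, each divided by $n$. The {\it positive proportion} of the clause is $\alpha_j=p_j/(p_j+q_j)$. A rule list or prefix is {\it compatible} with $D$ if each clause $j$ has estimate $\alpha_j$.
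\end{defn}

\begin{defn}
Given a compatible prefix $e$, let $P$ and $N$ be the numbers of positive and of negative examples that it leaves uncaptured, each divided by $n$. Put
\[
\tilde\alpha=\frac{P}{P+N},\qquad \mu=\min_{k<|e|}\alpha_k .
\]
We write $\bar e$ for the compatible list made of $e$ and an else clause. If $d$ begins with $e$, its {\it tail} consists of the clauses $|e|,\dots,|d|$. Over the tail, the $p_j$ sum to $P$ and the $q_j$ sum to $N$.
\end{defn}

In the notation of Chen and Rudin, $P=\tilde n^+_{e,D}/n$, $N=\tilde n^-_{e,D}/n$, and $\mu=\alpha^{(e,D)}_{\min}$. To cover degenerate cases, we take an empty minimum of proportions to be $1$ and the proportion $0/0$ to be $0$, and we set $1/0=\infty$ and $\infty\cdot 0=0$.

A clause of a compatible list predicts positive exactly when $\alpha_j>\tau$. Its {\it loss} $r_j$ is $q_j$ in that case and $wp_j$ otherwise. Since $\alpha_j>\tau$ is equivalent to $wp_j>q_j$, we have
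\begin{equation}\label{eq:loss}
r_j=\min(wp_j,\,q_j).
\end{equation}
The objective values of a compatible list and of a compatible prefix are
\[
L(d)=\sum_{j\leq|d|}r_j+C|d|,\qquad L(e)=\sum_{j<|e|}r_j+C|e|.
\]

\begin{prog}\label{prog:frl}
Given a set $A$ of antecedents, minimize $L(d)$ over the compatible falling rule lists $d$ with antecedents in $A$.
\end{prog}

\section{PREFIX BOUND}

The prefix bound concerns the prefixes that can be completed within Program \ref{prog:frl}.

\begin{defn}
A prefix is {\it feasible} if some compatible falling rule list with antecedents in $A$ begins with it.
\end{defn}

For a nonempty feasible prefix, $\mu$ is the proportion $\alpha_{|e|-1}$ of its last rule. The next lemma is the count from the introduction. It does not require the list to be falling.

\begin{lem}\label{lem:count}
Let $d$ be a compatible rule list that begins with $e$, and let $\beta\in[0,1]$. If $\alpha_j\leq\beta$ throughout the tail, then $\tilde\alpha\leq\beta$, and the total loss of the tail is at least $\min(w,\,1/\beta-1)\,P$.
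\end{lem}

In a falling list we may take $\beta=\mu$, and this gives the main theorem.

\begin{thm}[{\citealp[Theorem 4.6]{Chen}}]\label{thm:hard}
Let $e$ be a feasible prefix. Every compatible falling rule list $d$ that begins with $e$, whether or not its antecedents lie in $A$, satisfies
\begin{equation}\label{eq:hard}
L(d)\geq L^*(e):=L(e)+\min\bigl((1/\mu-1)P+C,\ wP,\ N\bigr).
\end{equation}
Moreover, $\bar e$ is falling, and $L(\bar e)=L^*(e)$ whenever
\begin{equation}\label{eq:stop}
C\geq\min(wP,N)-(1/\mu-1)P.
\end{equation}
\end{thm}

Chen and Rudin use their first merging lemma once more, to obtain a necessary condition for optimality. That condition also follows directly.

\begin{cor}[{\citealp[Corollary 4.5]{Chen}}]\label{cor:opt}
If $C>0$, every optimal solution $d$ of Program \ref{prog:frl} has $\alpha_j>\tau$ for all $j<|d|$.
\end{cor}

Complete proofs are given in the supplementary material below.

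\section{SOFTLY FALLING RULE LISTS}

In the soft version of the problem, the proportions may rise at a price. Fix $C_1\geq0$, write $[x]_+=\max(x,0)$, and give clause $j$ the {\it penalty} $v_j=C_1[\alpha_j-\min_{k<j}\alpha_k]_+$. The objective values become
\[
\tilde L(d)=L(d)+\sum_{j\leq|d|}v_j,\qquad \tilde L(e)=L(e)+\sum_{j<|e|}v_j .
\]

\begin{prog}
Minimize $\tilde L(d)$ over the compatible rule lists $d$ with antecedents in $A$.
\end{prog}

For a compatible prefix $e$, define
\begin{align*}
\zeta&=\max(\mu,\tilde\alpha,\tau),\\
g(\beta)&=(1/\beta-1)P+C+C_1(\beta-\mu),\\
S&=\min(wP,N)+C_1[\tilde\alpha-\mu]_+,\\
T&=(1/\mu-1)P+C+C_1[\tilde\alpha-\mu]_+ + wP\,\mathbf 1[\tilde\alpha\geq\mu].
\end{align*}
By Equation (\ref{eq:loss}), $S=\tilde L(\bar e)-\tilde L(e)$ is the cost of ending the list at once. Our argument yields the two-term bound (\ref{eq:soft2}) below. The rest of the statement is Theorem 5.2 of \citet{Chen}.

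\begin{thm}\label{thm:soft}
Let $e$ be a compatible prefix. Every compatible rule list $d$ that begins with $e$ satisfies
\begin{equation}\label{eq:soft2}
\tilde L(d)\geq\tilde L(e)+\min\Bigl(S,\ \min_{\zeta\leq\beta\leq1}g(\beta)\Bigr),
\end{equation}
and hence
\begin{equation}\label{eq:soft4}
\tilde L(d)\geq\tilde L(e)+\min\Bigl(T,\ \inf_{\zeta<\beta\leq1}g(\beta),\ wP+C_1[\tilde\alpha-\mu]_+,\ N+C_1[\tilde\alpha-\mu]_+\Bigr).
\end{equation}
Let $\beta^*=\sqrt{P/C_1}$, with $\beta^*=\infty$ if $C_1=0$. The minimum and the infimum of $g$ above equal $g(\beta^*)$ if $\zeta<\beta^*\leq1$, and $\min(g(\zeta),g(1))$ otherwise.
\end{thm}

When $\zeta=1$, the infimum has an empty range. We then give it the value $g(1)$, as Chen and Rudin's formula does, and we check that (\ref{eq:soft4}) also holds with the value $+\infty$.

The two bounds are in fact numerically equal, because $T$ is never smaller than both terms of (\ref{eq:soft2}). Indeed, if $\tilde\alpha\geq\mu$ or $\mu\leq\tau$, then $T\geq S$, as Chen and Rudin observe. Otherwise $\zeta=\mu$ and $T=g(\zeta)$.

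\section{CONCLUSION}

We have derived both prefix bounds from one fact: a clause with positive proportion at most $\beta$ loses at least $\min(w,1/\beta-1)$ per unit of positive mass. The falling constraint supplies the ceiling $\beta=\mu$. Under the soft objective, a list can raise the ceiling to $\beta>\mu$ only by paying at least $C_1(\beta-\mu)$, and the function $g$ records this trade-off.

\begin{thebibliography}{9}

\bibitem[Angelino et al.(2018)]{Angelino}
Angelino, E., Larus-Stone, N., Alabi, D., Seltzer, M., and Rudin, C. (2018).
Learning certifiably optimal rule lists for categorical data.
{\it Journal of Machine Learning Research}, 18:1--78. arXiv:1704.01701.

\bibitem[Babbar et al.(2026)]{Babbar}
Babbar, V., Boner, Z., Seltzer, M., and Rudin, C. (2026).
Falling trees: A model class for interpretable risk prioritization.
In {\it International Conference on Machine Learning}. arXiv:2609.23780.

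\bibitem[Chen and Rudin(2018)]{Chen}
Chen, C. and Rudin, C. (2018).
An optimization approach to learning falling rule lists.
In {\it International Conference on Artificial Intelligence and Statistics}, PMLR 84:604--612. arXiv:1710.02572.

\bibitem[Elkan(2001)]{Elkan}
Elkan, C. (2001).
The foundations of cost-sensitive learning.
In {\it International Joint Conference on Artificial Intelligence}.

\bibitem[Rivest(1987)]{Rivest}
Rivest, R. L. (1987).
Learning decision lists.
{\it Machine Learning}, 2(3):229--246.

\bibitem[Wang and Rudin(2015)]{Wang}
Wang, F. and Rudin, C. (2015).
Falling rule lists.
In {\it International Conference on Artificial Intelligence and Statistics}. arXiv:1411.5899.

\end{thebibliography}

\section*{Supplementary Material}

\section{Proofs of Lemma \ref{lem:count}, Theorem \ref{thm:hard}, and Corollary \ref{cor:opt}}

\begin{proof}[Proof of Lemma \ref{lem:count}]
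Each tail clause has $p_j\leq\beta(p_j+q_j)$, and summing gives $\tilde\alpha\leq\beta$. The same inequality gives $q_j\geq(1/\beta-1)p_j$, so by Equation (\ref{eq:loss}),
\[
r_j=\min(wp_j,q_j)\geq\min(w,\,1/\beta-1)\,p_j .
\]
Summing this over the tail proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Equation (\ref{eq:loss}), $L(\bar e)=L(e)+\min(wP,N)$. This is at least $L^*(e)$, with equality when (\ref{eq:stop}) holds.

Any other compatible falling list $d$ that begins with $e$ has at least one more rule than $e$, and has $\alpha_j\leq\mu$ throughout its tail. By Lemma \ref{lem:count},
\[
L(d)\geq L(e)+C+\min\bigl(wP,\,(1/\mu-1)P\bigr)\geq L^*(e).
\]

Finally, feasibility provides a compatible falling list that begins with $e$. The lemma applied to this list gives $\tilde\alpha\leq\mu$, so $\bar e$ is falling.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
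Suppose that $\alpha_k\leq\tau$ for some $k<|d|$, and let $e$ consist of the rules before rule $k$. Every tail clause predicts negative, so $L(d)\geq L(e)+C+wP>L(\bar e)$. But $\bar e$ has its antecedents in $A$ and is falling by Theorem \ref{thm:hard}, so $d$ is not optimal.
\end{proof}

\section{Proof of Theorem \ref{thm:soft}}

\begin{proof}
{\bf Step 1.} Prove Inequality (\ref{eq:soft2}).

Since $\tilde L(\bar e)=\tilde L(e)+S$, we may assume that $|d|>|e|$. Let $b$ be the largest proportion in the tail, attained at clause $j$. Lemma \ref{lem:count} gives $b\geq\tilde\alpha$. Since $\min_{k<j}\alpha_k\leq\mu$, the total penalty of the tail is at least $v_j\geq C_1[b-\mu]_+$.

If $b\leq\tau$, every tail clause predicts negative, and so
\[
\tilde L(d)-\tilde L(e)\geq wP+C_1[b-\mu]_+\geq S .
\]
If $b>\tau$, put $\beta=\max(b,\mu)$. Then $\zeta\leq\beta\leq1$, $1/\beta-1<w$, and $[b-\mu]_+=\beta-\mu$. Adding the loss from Lemma \ref{lem:count}, the cost of one rule, and the penalty, we get
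\[
\tilde L(d)-\tilde L(e)\geq(1/\beta-1)P+C+C_1(\beta-\mu)=g(\beta).
\]

{\bf Step 2.} Read off the remaining claims.

The infimum of $g$ in (\ref{eq:soft4}) equals its minimum in (\ref{eq:soft2}), by continuity if $\zeta<1$ and by convention if $\zeta=1$. The smaller of the last two terms of (\ref{eq:soft4}) is $S$. Hence (\ref{eq:soft2}) implies (\ref{eq:soft4}).

This implication survives if the infimum is read as $+\infty$ when $\zeta=1$. In that case either $\tilde\alpha=1$, so that $N=0$ and $g(1)\geq S$, or $\tilde\alpha<\mu=1$, so that $g(1)=C=T$.

Lastly, $g'(\beta)=C_1-P/\beta^2$ is at most $0$ for $\beta<\beta^*$ and at least $0$ for $\beta>\beta^*$. The minimum of $g$ on $[\zeta,1]$ is therefore attained at $\beta^*$ if $\zeta<\beta^*\leq1$, and at an endpoint otherwise.
\end{proof}

\end{document}
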